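# THE DISTRIBUTION OF STRONGLY CONVEX REGRESSION WITH A LARGE NUMBER OF ARBITRARILY DEPENDENT PREDICTORS

Claude

*Autonomous unpublished manuscript*

$1^o$ We study regression with a differentiable convex loss of at most quadratic growth and any strongly convex penalty, when the number of predictors $n$ is comparable with the sample size $N$. We find the leading part of the whole distribution of the coefficient vector, in the Wasserstein metric. The population needs only bounded fourth moments of linear forms. No independence of predictors, concentration of quadratic forms, or model for the response is assumed.

$2^o$ If one mixed sixth moment is also bounded, the remainder is $O((\log N)^{-1/2})$ for the minimal value of the criterion and for the squared Wasserstein distance, and $O((\log N)^{-1/4})$ for the risk. We prove that these orders are exact. In this class, with penalties of curvature of order $\max(1,n/N)$, the approximation holds uniformly if and only if $n=o(N\log N)$.

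$3^o$ If quadratic forms of the predictors concentrate, the leading part for least squares depends on second moments alone, whatever the strongly convex penalty. Even then, no formula in moments of bounded order approximates the minimal value uniformly at a better than logarithmic rate.

Let $z_m=(x_m,y_m)$, $m=1,\dots,N$, $N\ge2$, be independent copies of $z=(x,y)\in\mathbb R^{n+1}$. No centering is required. Write $\mathbf E_z$ for the expectation over $z$ alone and $e$ for a non-random unit vector. Put $\lambda=\max(1,n/N)$, $A=|x|^2/(\lambda N)$, and

$$M=\sup_e\mathbf E(e^Tz)^4,\qquad M_6=\sup_e\mathbf E(e^Tz)^4A,\qquad \gamma=\sup_{0\le\Omega\le I}\operatorname{var}\frac{x^T\Omega x}{\lambda N}.\tag{1}$$

We always assume $M<\infty$. Then $\mathbf EA^2\le M$. The quantity $M_6$ is bounded if $M$ and $A$ are bounded, or if linear forms have bounded sixth moments.

The loss $\ell(p,y)\ge0$ is measurable, and convex and continuously differentiable in $p$. On the range of $y$ it satisfies

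$$\ell(0,y)\le B(1+y^2),\qquad|\ell'(p,y)|\le B(1+|p|+|y|).\tag{2}$$

The penalty $r:\mathbb R^n\to[0,\infty]$ is lower semicontinuous, $r(0)=0$, and $r(k)-|k|^2/(2t)$ is convex for some $t>0$. Thus $r(k)\ge|k|^2/(2t)$. It need not be smooth or separable, and it may contain constraints. Define

$$\Phi=\Phi(r)=\min_k\Big\{N^{-1}\sum_{m=1}^N\ell(k^Tx_m,y_m)+r(k)\Big\},\qquad R(k)=\mathbf E_z\ell(k^Tx,y),$$

and let $\widehat k$ be the minimum point. We assume $t\lambda\le\tau$ and put

$$\omega=\min\big(1,\sqrt{\lambda/\log N}\big).$$

The letter $C$ denotes constants depending only on $B$, $M$ and $\tau$.

Serdobolskii [1] found the leading part of the quadratic risk for ridge regressions and their linear combinations, uniformly over populations and without a linear model. His remainders are powers of $\gamma+1/N$, up to the normalization of $\gamma$. We ask how far this program extends beyond resolvents, what replaces it when $\gamma$ is not small, and what the true remainder is.

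For convex penalties, exact asymptotics are known for normal predictors [2–4], for some elliptical-type models [5], for normal mixtures [6], and for independent entries [7]. Montanari and Saeed [8] allow dependence and non-convexity, but need the relevant projections to be sub-Gaussian and asymptotically normal. Koehler and Sohn [9] compare constrained least squares problems under conditions that include a variance bound for quadratic forms. For data with Lipschitz concentration and smooth penalties, a description retaining non-normal projections is derived, partly heuristically, in [10]. An asymptotic surrogate for non-Gaussian data and general convex penalties is the subject of [11]. We have not compared its hypotheses with ours in detail, and claim no priority for the idea of a surrogate. Our results are finite-sample bounds under moment conditions alone, together with their exact order.

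The proof replaces observations one at a time, as in [12], with parameters chosen along the way, as in adaptive interpolation [13]. Lemma 2 reflects the saddle-point structure familiar from [3, 4]. Lemma 4 makes concentration of quadratic forms unnecessary. The lower bounds borrow the idea of sparse superposition codes [14].

### The Equations for the Leading Part

Let $\ell^*$ be the conjugate of $\ell$ in its first argument. For $c\ge0$ define the Moreau envelope

$$\ell_c(p,y)=\max_u\{up-\ell^*(u,y)-cu^2/2\}.$$

The maximum point $u=\ell_c'(p,y)$ is the unique solution of $u=\ell'(p-cu,y)$. It is continuous in $(p,c)$ and lies between $0$ and $\ell'(p,y)$. Consequently,

$$\ell_c(p,y)=\ell(p-cu,y)+cu^2/2,\qquad0\le\ell_c\le\ell,\qquad|\ell_c-\ell_{c'}|\le\tfrac12(\ell')^2|c-c'|.\tag{3}$$

We treat two systems of equations at once.

- In the *full system*, $\langle\cdot\rangle$ is the conditional expectation given $z$, and a *weight* is a non-negative function of $z$.
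- In the *scalar system*, $\langle\cdot\rangle=\mathbf E$, and a *weight* is a non-negative constant.

In both cases $\mathbf E\,bf=\mathbf E\,b\langle f\rangle$ for a weight $b$.

The unknowns are symmetric $n\times n$ matrices $0\le H\le tI$ and $\Xi\ge0$. Let $\xi\sim\mathcal N(0,\Xi)$ be independent of $z$, and put

$$\chi=\langle x^THx\rangle/N,\qquad k_*=\arg\min_k\{\mathbf E_z\ell_\chi(k^Tx,y)+r(k)-\xi^Tk\},\tag{4}$$

$$u_*=\ell'_\chi(k_*^Tx,y),\qquad p_*=k_*^Tx-\chi u_*,\qquad\beta^2=\langle u_*^2\rangle.$$

The equations are

$$\Xi=N^{-1}\mathbf E\,\beta^2xx^T,\qquad\mathbf E\,k_*\xi^T=H\Xi.\tag{5}$$

For non-singular $\Xi$, the second equation says that $H=\mathbf E\,\partial k_*/\partial\xi$. Thus the sample is replaced by the population with a softened loss, and a single normal vector. The leading parts of $\widehat k$, $\Phi$ and $R(\widehat k)$ will be

$$k_*,\qquad\Phi_*=\mathbf E\ell(p_*,y)+\mathbf Er(k_*),\qquad R_*=\mathbf ER(k_*).$$

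Every statement below holds for any solution of (5).

LEMMA 1. *Both systems have solutions. Every solution satisfies*

$$\mathbf E\xi^Tk_*=\mathbf E\chi u_*^2,\qquad\frac{\mathbf E|k_*|^2}{2t}\le\mathbf Er(k_*)\le-\mathbf Eu_*p_*\le\mathbf E\ell(0,y).\tag{6}$$

*For any weight $c$, the weight $b(c)=\langle\ell_c'(k_*^Tx,y)^2\rangle^{1/2}$ satisfies $\mathbf Eb(c)^4\le C$. In particular, $\mathbf E\beta^4\le C$ and $\|\Xi\|\le C/N$.*

Proof. By (5), $\mathbf E\xi^Tk_*=\operatorname{tr}H\Xi=\mathbf E\chi\beta^2=\mathbf E\chi u_*^2$. The minimum condition in (4) is

$$\xi-\mathbf E_zu_*x\in\partial r(k_*).\tag{7}$$

Since $r(0)=0$, it gives $r(k_*)\le k_*^T(\xi-\mathbf E_zu_*x)$. Taking expectations, we obtain $\mathbf Er(k_*)\le-\mathbf Eu_*p_*$. Also $u_*=\ell'(p_*,y)$, so $-u_*p_*\le\ell(0,y)$ by convexity. This proves (6).

Let $Q=\mathbf Ek_*k_*^T$. Then $b(c)^2\le C\langle1+y^2+x^TQx\rangle$ and $\mathbf E(x^TQx)^2\le M(\operatorname{tr}Q)^2\le C$. The remaining bounds follow.

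To prove existence, fix $0<\epsilon\le1/(tn)$. Consider the compact convex set of pairs $(H,\Xi)$ with $\operatorname{tr}\Xi\le K$. Define $k_*$ and $\beta$ as above, but with $\xi=(\Xi+\epsilon I)^{1/2}w$ for a standard normal $w$. Put

$$H'=\mathbf Ek_*\xi^T(\Xi+\epsilon I)^{-1},\qquad\Xi'=N^{-1}\mathbf E\beta^2xx^T.$$

As a function of $\xi$, the vector $k_*$ is the $t$-Lipschitz gradient of a convex function. Gaussian integration by parts therefore gives $0\le H'\le tI$. By strong convexity, $k_*$ is continuous in $(H,\xi)$ and $|k_*|\le t(|\xi|+C)$. Hence $H'$ and $\Xi'$ are continuous, by dominated convergence.

By Brouwer's theorem, the map $(H,\Xi)\mapsto(H',K\Xi'/\max(K,\operatorname{tr}\Xi'))$ has a fixed point. There $\Xi\le\Xi'$, so $\mathbf E\xi^Tk_*\le\mathbf E\chi u_*^2+1$. The preceding argument now gives $\mathbf E\beta^4\le C$ and $\operatorname{tr}\Xi'\le C\lambda$, independently of $K$ and $\epsilon$. For $K>C\lambda$ we conclude that $\Xi=\Xi'$. Any limit point as $\epsilon\to0$ solves (5). □

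Given weights $b_m,c_m$ with $\mathbf Eb_m^4$ and $\mathbf Ec_m^2$ finite, let $\zeta_m\sim\mathcal N(0,\mathbf Eb_m^2xx^T)$ be independent of each other and of the sample. Define the true terms of the criterion and their substitutes by

$$f_m(k)=\ell(k^Tx_m,y_m),\qquad\tilde f_m(k)=\mathbf E_z\ell_{c_m}(k^Tx,y)+\tfrac12\mathbf Eb_m^2c_m-\zeta_m^Tk.$$

For a penalty $r_1$ put

$$\Psi(r_1)=\mathbf E\min_k\Big\{N^{-1}\sum_m\tilde f_m(k)+r_1(k)\Big\}.$$

Here the vector $\tilde\xi=N^{-1}\sum\zeta_m$ has covariance $N^{-1}\mathbf E\tilde b^2xx^T$, where $\tilde b^2=N^{-1}\sum b_m^2$.

LEMMA 2. *Whatever the weights $c_m$,*

$1^o$ *if $b_m=b(c_m)$ for all $m$, then $\Psi(r)\le\Phi_*$;*

$2^o$ *if $b_m=\beta$ for all $m$, then for any function $\varphi$ for which the expectations exist,*

$$\Psi(r+\varphi)\ge\Phi_*+\mathbf E\inf_k\{\varphi(k)+|k-k_*|^2/(2t)\}.$$

Proof. Let $u=\ell'_{c_m}(k_*^Tx,y)$ and $p=k_*^Tx-c_mu$. Convexity gives $\ell(p_*,y)\ge\ell(p,y)+c_mu^2-\chi uu_*$. By (3) and the Schwarz inequality for $\langle\cdot\rangle$,

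$$\mathbf E\ell_{c_m}(k_*^Tx,y)+\tfrac12\mathbf Eb_m^2c_m\le\mathbf E\ell(p_*,y)+\mathbf E\chi\beta b_m.$$

The average of the last term over $m$ is at most $\mathbf E\chi\beta\tilde b$.

Realize $(\tilde\xi,\xi)$ as a jointly normal pair with cross-covariance $\Xi_1=N^{-1}\mathbf E\tilde b\beta xx^T$. Then $\mathbf E(\tilde\xi\mid\xi)=L\xi$ with $L\Xi=\Xi_1$. By (5),

$$\mathbf E\tilde\xi^Tk_*=\operatorname{tr}(L\Xi H)=\mathbf E\chi\beta\tilde b.$$

Substituting $k=k_*$ in the definition of $\Psi(r)$ proves $1^o$.

For $2^o$, take $\tilde\xi=\xi$. Choosing $u=u_*$ in the definition of the envelope, and then using (7), we obtain

$$\ell_{c_m}(k^Tx,y)\ge\ell(p_*,y)+u_*(k-k_*)^Tx+\chi u_*^2-c_mu_*^2/2,$$

$$r(k)\ge r(k_*)+(\xi-\mathbf E_zu_*x)^T(k-k_*)+|k-k_*|^2/(2t).$$

Insert these bounds in $\Psi(r+\varphi)$. The terms linear in $k$ cancel. The terms $\mathbf E_z\chi u_*^2-\xi^Tk_*$ and $\mathbf E_zc_m(\beta^2-u_*^2)$ do not depend on $k$ and have mean zero. What remains is the stated bound. □

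### Functionals Depending on a Partly Replaced Sample

Fix a truncation level $a\in[1,\infty]$ and put

$$D=1+\sup_e\mathbf E(e^Tz)^4A\,1_{A\le a},\qquad d=\mathbf P(A>a)^{1/2},\qquad\sigma^2=\sqrt{D\lambda/\log N}.\tag{8}$$

In this section we assume $\sigma\le1$. Note that $\sigma^2\ge(\log N)^{-1/2}\ge N^{-1/4}$. Set $\varepsilon=\sigma^2+d$ for the full system, and $\varepsilon=\sigma^2+d+\sqrt\gamma$ for the scalar system.

We need a slightly wider class of penalties. Call $r_1$ *admissible* if it is proper and lower semicontinuous, $r_1-|k|^2/(4t)$ is convex, and its minimum point $k_1$ satisfies $|k_1|\le C$. Let $r_1$ be admissible and let $\mathbf Eb_j^4\le C$, so that $\|\operatorname{cov}\zeta_j\|\le C$. For a fixed $m$ define

$$\mathcal E_m=r_1+N^{-1}\sum_{j<m}f_j+N^{-1}\sum_{j>m}\tilde f_j,\qquad F(v)=\min_k\{\mathcal E_m(k)-v^Tk\}.$$

The minimum point $k(v)=-\nabla F(v)$ is $2t$-Lipschitz. Its Jacobian $J(v)$ exists almost everywhere, is symmetric, and satisfies $0\le J(v)\le2tI$. Let $w$ be an independent standard normal vector, and put

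$$h=\sigma w/\sqrt N,\qquad J=J(h),\qquad H_m=\mathbf EJ.$$

LEMMA 3. *If a random vector $v$ satisfies $\mathbf E|v|^4\le C\lambda^2$, then $\mathbf E|k(v)|^4\le C$. This remains true if a term $f_j$ is omitted from $\mathcal E_m$.*

Proof. Let $V=v+N^{-1}\sum_{j>m}\zeta_j$, so that $\mathbf E|V|^4\le C\lambda^2$. Let $Y$ be the total of the loss and envelope terms of $\mathcal E_m$ at $k_1$. These terms are non-negative, and $\mathbf EY^2\le C$ by (2). Comparing the values at $k(v)$ and $k_1$ gives

$$|k(v)-k_1|^2/(4t)\le Y+|V|\,|k(v)-k_1|.$$

Thus $|k(v)-k_1|^2\le8tY+16t^2|V|^2$, and it remains to use $t\lambda\le\tau$. □

The next lemma says that $x^TJx$ is close to a non-random function of $x$. That function itself may be far from constant.

LEMMA 4. *If $x$ is independent of $J$, then*

$$\mathbf E\big(x^T(J-H_m)x/N\big)^2\le CN^{-1/12}.$$

Proof. We first show that, for non-random symmetric $\Omega$ with $\|\Omega\|\le1$,

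$$\operatorname{var}(N^{-1}\operatorname{tr}\Omega J)\le CN^{-1/4}.\tag{9}$$

Condition on $\mathcal E_m$ and put $f(w)=\sigma^{-1}\sqrt N\,\Omega(k(h)-\mathbf E_wk(h))$. Then $\nabla f=\Omega J$. The Gaussian Poincaré inequality gives $\mathbf E_w|f|^2\le4nt^2$, and then $\operatorname{var}_w(w^Tf)\le16nt^2$. The second-order Stein identity for Lipschitz maps [15] states that

$$\mathbf E_w(w^Tf-\operatorname{div}f)^2=\mathbf E_w|f|^2+\mathbf E_w\operatorname{tr}[(\nabla f)^2].$$

The right side is at most $8nt^2$. Hence $\operatorname{var}_w(N^{-1}\operatorname{tr}\Omega J)\le C/N$.

The conditional mean of $N^{-1}\operatorname{tr}\Omega J$ is $\sigma^{-1}\mathbf E_wv^Tk(h)$, where $v=\Omega w/\sqrt N$. For $0\le\epsilon\le1$ let $U(\epsilon)=\mathbf E_wF(h+\epsilon v)$. Since $k(\cdot)$ is Lipschitz,

$$|U(\epsilon)-U(0)+\epsilon\mathbf E_wv^Tk(h)|\le t\lambda\epsilon^2.$$

We claim that $\operatorname{var}U(\epsilon)\le C/N$. Omitting $f_j$ lowers $F$ by an amount between $0$ and $f_j(k^{(j)})/N$, where the new minimum point $k^{(j)}$ is independent of $z_j$. By Lemma 3, this amount has second moment at most $C/N^2$. The normal vector $N^{-1}\sum_{j>m}\zeta_j$ has covariance at most $CI/N$. By the Poincaré inequality and Lemma 3, it contributes at most $C/N$ to the variance. The Efron–Stein inequality proves the claim.

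Taking $\epsilon=N^{-1/4}$, we find that the conditional mean has variance at most $C\sigma^{-2}N^{-1/2}$. This proves (9).

Now consider the positive semidefinite operator $\Omega\mapsto\mathbf E(x^T\Omega x)xx^T$ on symmetric matrices with the trace inner product. Let $\mu_i$ be its eigenvalues and $\Omega_i$ its orthonormal eigenvectors. With $x'$ an independent copy of $x$,

$$\sum_i\mu_i^2=\mathbf E(x^Tx')^4\le M^2n^2.$$

Moreover,

$$\mu_i|e^T\Omega_ie|=|\mathbf E(x^T\Omega_ix)(e^Tx)^2|\le\sqrt{\mu_iM},$$

so that $\mu_i\|\Omega_i\|^2\le M$. We have

$$\mathbf E\big(x^T(J-H_m)x/N\big)^2=\sum_i\mu_i\operatorname{var}(N^{-1}\operatorname{tr}\Omega_iJ).$$

Put $\Lambda=nN^{-1/12}$. The terms with $\mu_i\le\Lambda$ total at most $\Lambda N^{-2}\mathbf E\operatorname{tr}J^2\le CN^{-1/12}$. There are at most $M^2N^{1/6}$ other terms, and by (9) each is at most $CN^{-1/4}$. □

For a function $f$ write

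$$\Delta(f)=N\Big[\min_k\{\mathcal E_m(k)-h^Tk+f(k)/N\}-F(h)\Big].$$

Let $z=z_m$, which is independent of $(\mathcal E_m,h)$. Put $p=k(h)^Tx$ and $\kappa=x^TH_mx/N$.

LEMMA 5. $\ \mathbf E|\Delta(f_m)-\ell_\kappa(p,y)|\le C(\sigma^2+d)$.

Proof. Let $\kappa(\alpha)=x^TJ(h-\alpha x/N)x/N\ge0$. Almost surely it is defined for almost all $\alpha$. Fenchel duality and Taylor's formula give

$$\Delta(f_m)=\max_u\{N[F(h-ux/N)-F(h)]-\ell^*(u,y)\}$$

$$=\max_u\Big\{up-\ell^*(u,y)-\int_0^u(u-\alpha)\kappa(\alpha)\,d\alpha\Big\}.$$

The integral is convex in $u$ and minimal at $0$. So the maximum is attained between $0$ and $u_0=\ell'(p,y)$, and it lies in $[0,\ell(p,y)]$. Replacing $\kappa(\alpha)$ by $\kappa$ turns this expression into $\ell_\kappa(p,y)$.

Put $T=\sigma^2\log N/(24\lambda)$ and $\rho=\sqrt{T/(1+A)}$. On the event $|u_0|\le\rho$,

$$|\Delta(f_m)-\ell_\kappa(p,y)|\le\rho\int_{-\rho}^{\rho}|\kappa(\alpha)-\kappa|\,d\alpha.$$

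Fix $x$ and $|\alpha|\le\rho$. Passing from $\kappa(0)$ to $\kappa(\alpha)$ shifts $w$ by a vector of squared length $\alpha^2\lambda A/\sigma^2\le(\log N)/24$. The likelihood ratio of this shift has $L^2$ norm at most $N^{1/48}$. By the Schwarz inequality and Lemma 4, the event $|u_0|\le\rho$ therefore contributes at most

$$CTN^{1/48}N^{-1/24}\le CN^{-1/48}\log N\le C\sigma^2.$$

On the complementary event, the difference is at most $\ell(p,y)$. Both $\ell(p,y)$ and $u_0^2$ are at most $CY$, where $Y=1+p^2+y^2$. By Lemma 3, this event contributes at most

$$CT^{-1}\mathbf EY^2(1+A)1_{A\le a}+C\,\mathbf EY1_{A>a}\le C(D/T+d).$$

Finally, $D/T=24\sigma^2$. □

LEMMA 6. *If $c_m=\langle\kappa\rangle$ and $\mathbf Eb_m^4\le C$, then*

$$|\mathbf E\Delta(\tilde f_m)-\mathbf E\ell_{c_m}(p,y)|\le C\sigma^2.$$

Proof. The function $G(k)=\mathbf E_z\ell_{c_m}(k^Tx,y)$ is convex, and $|\nabla G(k)|\le C(1+|k|)$. Put $k'=k(h+\zeta_m/N)$. By strong convexity of $\mathcal E_m$,

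$$\Delta(\tilde f_m)=N[F(h+\zeta_m/N)-F(h)]+G(k')+\tfrac12\mathbf Eb_m^2c_m-o,$$

where $0\le o\le t|\nabla G(k')|^2/N$. Lemma 3 gives $\mathbf Eo\le C/N$. Since $|k'-k(h)|\le2t|\zeta_m|/N$, it also gives $\mathbf E|G(k')-G(k(h))|\le C/\sqrt N$.

Let $\Gamma=\operatorname{cov}\zeta_m$. Gaussian interpolation yields

$$N\mathbf E[F(h+\zeta_m/N)-F(h)]=-\frac1{2N}\int_0^1\mathbf E\operatorname{tr}\big[\Gamma J(h+\sqrt\alpha\,\zeta_m/N)\big]\,d\alpha.$$

Here $0\le N^{-1}\operatorname{tr}\Gamma J(\cdot)\le C$. By Pinsker's inequality, the total variation distance between the laws of $h$ and $h+\sqrt\alpha\,\zeta_m/N$ is at most

$$\sqrt{\operatorname{tr}\Gamma^2}/(N\sigma^2)\le C\sqrt{(\log N)/N}\le C\sigma^2.$$

To this accuracy, the right side of the interpolation formula equals $-\operatorname{tr}(\Gamma H_m)/(2N)=-\tfrac12\mathbf Eb_m^2c_m$. It cancels the constant in $\tilde f_m$. □

THEOREM 1. *Let $\sigma\le1$ and let $r_1$ be admissible. Suppose a rule assigns to each weight $c$ a weight $b$ with $\mathbf Eb^4\le C$. Then there are weights $c_1,\dots,c_N$ such that, with $b_m$ assigned to $c_m$ by this rule,*

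$$|\mathbf E\Phi(r_1)-\Psi(r_1)|\le C\varepsilon.$$

Proof. Choose $c_m=\langle x^TH_mx\rangle/N$ in the order $m=N,N-1,\dots,1$. This is possible because $H_m$ involves only weights with larger indices.

For the full system, $c_m=\kappa$. For the scalar system, (3) and Lemma 3 give

$$\mathbf E|\ell_\kappa(p,y)-\ell_{c_m}(p,y)|\le C\sqrt{\operatorname{var}\kappa}\le C\sqrt\gamma.$$

In both cases Lemmas 5 and 6 imply $|\mathbf E\Delta(f_m)-\mathbf E\Delta(\tilde f_m)|\le C\varepsilon$. Divide by $N$ and sum over $m$. The sum telescopes, and proves the assertion with $-h^Tk$ added to both criteria.

The vector $h$ is centered and independent of these criteria. By strong convexity, removing it changes each expected minimum by at most $t\mathbf E|h|^2\le\tau\sigma^2$. □

### The Leading Part of the Distribution and of the Risk

Let $W_2^2(\widehat k,k_*)$ be the minimum of $\mathbf E|\widehat k-k_*|^2$ over all couplings of the two distributions. We combine the three errors in

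$$\mathcal D=|\mathbf E\Phi-\Phi_*|+t^{-1}W_2^2(\widehat k,k_*)+t^{-1}\big(\mathbf E|R(\widehat k)-R_*|\big)^2.$$

In the next two theorems, the loss satisfies (2), the penalty is as described after (2), and $t\lambda\le\tau$.

THEOREM 2. *For every population with $M<\infty$ and every solution of the full system,*

$$\mathcal D\le C\omega^{2/3}.$$

*If also $M_6<\infty$, then*

$$\mathcal D\le C\sqrt{1+M_6}\;\omega.$$

THEOREM 3. *For every population with $M<\infty$ and every solution of the scalar system,*

$$\mathcal D\le C(\omega+\sqrt\gamma).$$

Proof of both theorems. By (2),

$$|R(k)-R(k')|\le C(1+|k|+|k'|)|k-k'|.$$

Comparison with $k=0$ gives $0\le\mathbf E\Phi\le C$, $\mathbf Er(\widehat k)\le C$ and $\mathbf E|\widehat k|^2\le Ct$. By (3) and (6), the same bounds hold for $\Phi_*$ and $k_*$. The Poincaré inequality and $\|\Xi\|\le C/N$ give $\operatorname{var}R(k_*)\le Ct^2/N$.

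Hence the third term of $\mathcal D$ is at most $C(t^{-1}W_2^2+1/N)$, and always $\mathcal D\le C$. We shall prove $\mathcal D\le C\varepsilon$, for which we may therefore assume $\sigma\le1$.

Apply Theorem 1 with the rule $b=b(c)$, and then Lemma 2, $1^o$. We obtain

$$\mathbf E\Phi(r)\le\Phi_*+C\varepsilon.\tag{10}$$

Next use the rule $b=\beta$ and Lemma 2, $2^o$. Whenever $r+\varphi$ is admissible,

$$\mathbf E\Phi(r+\varphi)\ge\Phi_*+\mathbf E\inf_k\{\varphi(k)+|k-k_*|^2/(4t)\}-C\varepsilon.\tag{11}$$

With $\varphi=0$, these inequalities bound the first term of $\mathcal D$.

For the second term we use the Knott–Smith theorem and Kantorovich duality [16, Theorems 2.9 and 2.12]. Under an optimal coupling, there is a proper lower semicontinuous convex function $\psi$ such that $k_*\in\partial\psi(\widehat k)$ almost surely, and $\psi(\widehat k)$ and $\psi^*(k_*)$ are integrable. Set

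$$\varphi(k)=\big(\psi(k)-|k|^2/2\big)/(2t).$$

We check that $r_1=r+\varphi$ is admissible. Clearly $r_1-|k|^2/(4t)$ is convex. Since $\mathbf E[r(\widehat k)+|k_*|^2/t]\le C$, there exist $k_2$ and $v\in\partial\psi(k_2)$ with $r(k_2)+|v|^2/t\le C$. Then $|k_2|^2\le Ct$, and

$$r_1(k)-r_1(k_2)\ge\frac{|k|^2}{4t}+\frac{v^T(k-k_2)}{2t}-C\ge\frac{|k|^2}{8t}-C.$$

So the minimum point of $r_1$ has squared length at most $Ct\le C$.

The infimum in (11) equals $(|k_*|^2/2-\psi^*(k_*))/(2t)$. Also $\Phi(r+\varphi)\le\Phi(r)+\varphi(\widehat k)$. Thus (10) and (11) give

$$C\varepsilon\ge\frac1{2t}\mathbf E\Big[\frac{|k_*|^2}2+\frac{|\widehat k|^2}2-\psi^*(k_*)-\psi(\widehat k)\Big]=\frac{W_2^2(\widehat k,k_*)}{4t},$$

because $\psi(\widehat k)+\psi^*(k_*)=\widehat k^Tk_*$. This proves $\mathcal D\le C\varepsilon$.

It remains to choose $a$ in (8), and we may assume $\omega<1$. The choice $a=\infty$ gives $D=1+M_6$ and $d=0$. For finite $a$ we have $D\le1+aM$ and $d\le\sqrt M/a$, so the choice $a=\omega^{-2/3}$ completes Theorem 2. For Theorem 3 take $a=1+\sqrt M$. Then $D\le C$, and $d\le\sqrt\gamma$ by Chebyshev's inequality. □

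### The Exact Order of the Remainder

The logarithm has a simple cause. If $x$ takes only polynomially many values, a sum of a small multiple of $n/\log n$ observations is far from normal, and a convex penalty can detect this. Four moments allow so small a group of observations to contribute an amount of order $\omega$ to the variance of the response.

THEOREM 4. *Let $\ell=(y-p)^2/2$ and let $q\ge4$ be an integer. There are $c_0>0$ and $N_0$, depending only on $q$, such that the following holds for $N\ge N_0$.*

$1^o$ *For every $n\ge N$ and $t=N/n$, there are a penalty and a population with $x\in\{-1,1\}^n$, $M=M_6\le3$ and $\gamma\le2/n$, such that every solution of either system satisfies*

$$\Phi_*-\mathbf E\Phi\ge c_0\omega,\qquad W_2^2(\widehat k,k_*)\ge c_0t\omega.$$

$2^o$ *There is a second population with the same bounds on $M,M_6,\gamma$ and the same joint moments up to order $q$, for which $\mathbf E\Phi$, with the same penalty, is larger by at least $c_0\omega$.*

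$3^o$ *For $n=N+1$ and $t=1$, there are a penalty and a population with $M,M_6\le4$, such that every solution of the full system satisfies*

$$R_*-\mathbf ER(\widehat k)\ge c_0(\log N)^{-1/4}.$$

Proof. $1^o$. Take a field with $2^j$ elements, where $n\le2^j<2n$. Evaluate a uniformly random polynomial of degree less than $q$ at $n$ distinct points, and turn one bit of each value into a sign. This standard construction gives a vector $x$ of $q$-wise independent uniform signs, whose support $\mathcal C$ has at most $(2n)^q$ points. Put

$$\delta=\min\Big(1,\frac{\lambda}{64q\log2n}\Big),\qquad\eta=\frac{\lambda}{2\delta^{1/4}}.$$

Since $\log n=\log N+\log\lambda$, the ratio $\sqrt\delta/\omega$ is bounded below by a positive constant depending on $q$. In particular, $N\delta\to\infty$ uniformly in $n$.

Independently of $x$, let $y=\pm\delta^{-1/4}$ with probability $\delta/2$ each, and $y=0$ otherwise. Then $\mathbf Ey^2=\sqrt\delta$ and $\mathbf Ey^4=1$. The bounds on $M$ and $\gamma$ follow from four-wise independence. Define

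$$\|k\|_{\mathcal C}=\min\Big\{\sum_{v\in\mathcal C}|\alpha_v|:\ k=\sum_{v\in\mathcal C}\alpha_vv\Big\},\qquad r(k)=\frac{|k|^2}{2t}+\eta\|k\|_{\mathcal C}.$$

We first show that $k_*$ is almost always zero. By (6), $\mathbf E|k_*|^2\le\sqrt\delta$. Since $\beta^2\le\langle(y-k_*^Tx)^2\rangle$, it follows that $\Xi\le4\sqrt\delta\,I/N$. The envelope term in (4) has zero gradient at the origin. Therefore $|k_*|\le t|\xi|$, and $k_*=0$ unless $\max_{v\in\mathcal C}|v^T\xi|>\eta$. Consequently,

$$\mathbf P(k_*\ne0)\le2(2n)^q\exp\big(-\lambda/(32\delta)\big)\le n^{-4}.\tag{12}$$

As $\mathbf E|\xi|^4\le48\lambda^2\delta$, both $\mathbf E\xi^Tk_*$ and $t^{-1}\mathbf E|k_*|^2$ are at most $7\sqrt\delta\,n^{-2}$.

Here $k_*^Tx-y=(1+\chi)u_*$ and $\chi\le1$. So $\sqrt\delta\le\mathbf Eu_*^2+3\mathbf E\chi u_*^2$, and (6) gives

$$\Phi_*\ge\tfrac12\mathbf Eu_*^2\ge\sqrt\delta\,\big(\tfrac12-11n^{-2}\big).$$

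Now consider the sample. For $\widehat g=N^{-1}\sum y_mx_m$ and $S=N^{-1}\sum x_mx_m^T$, direct calculation gives

$$\mathbf E|\widehat g|^2=\lambda\sqrt\delta,\qquad\mathbf E\widehat g^TS\widehat g\le2\lambda^2\sqrt\delta,\qquad\eta\mathbf E\|\widehat g\|_{\mathcal C}\le\eta\mathbf E|y|=\lambda\sqrt\delta/2.$$

Substituting $k=\widehat g/(6\lambda)$ in the criterion, we obtain

$$\mathbf E\Phi\le\sqrt\delta\,\big(\tfrac12-\tfrac1{24}\big).$$

On the other hand, $\Phi\ge(2N)^{-1}\sum y_m^2-\widehat g^T\widehat k$. Thus $\mathbf E\widehat g^T\widehat k\ge\sqrt\delta/24$, whence $\mathbf E|\widehat k|^2\ge t\sqrt\delta/576$. Comparison with the bounds for $\Phi_*$ and $\mathbf E|k_*|^2$ proves $1^o$.

$2^o$. Keep $y$ and $r$, and let $x$ be uniform on the whole cube. With probability $1-o(1)$ we have $\sum y_m^2\le4N\sqrt\delta$. Given such responses, each $v^T\widehat g$ is sub-Gaussian with variance parameter at most $4\lambda\sqrt\delta$. The calculation (12) then shows that $\mathbf P(\widehat k\ne0)=o(1)$.

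The minimum of the criterion lies below its value at zero by at most $t|\widehat g|^2/2$. Averaging over the signs of the responses gives $\mathbf E|\widehat g|^4\le6\lambda^2\delta$ when $N\delta\ge1$. Hence $\mathbf E\Phi\ge\sqrt\delta\,(\tfrac12-o(1))$, which proves $2^o$.

$3^o$. We add a predictor whose coefficient records the size of $k$ and enters the risk linearly. Take four-wise independent signs of length $N$ as in $1^o$. Put

$$\delta=1/(K\log2N),\qquad\nu=\delta^{1/4},\qquad\eta=1/(2\nu),$$

where $K$ is a large absolute constant. With probability $1/2$ the observation $(x_0,x,y)$ equals $(1,0,1)$. Otherwise $x_0=0$, and $(x,y)$ is as in $1^o$ with this $\delta$. For the coefficient vector $(\theta,k)$ let

$$r=\tfrac12(\theta^2+|k|^2)+(\tfrac12+\nu)\theta\quad\text{if}\quad\theta\ge\eta\|k\|_{\mathcal C}/\nu+|k|/8,$$

and $r=\infty$ otherwise. The risk satisfies

$$R(\theta,k)-R(0)=-\theta/2+(\theta^2+|k|^2)/4.\tag{13}$$

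Consider a solution of the full system. For observations of the first kind, $\chi\le1/N$ and $-u_*p_*=p_*(1-p_*)\le\theta_*+1/N$. For the others, $-u_*p_*\le y^2/4$. In (6) the terms $\mathbf E\theta_*/2$ cancel, leaving

$$\mathbf E(\theta_*^2+|k_*|^2)\le\nu^2/4+1/N.$$

Write the normal vector in (4) as $(\xi_0,\xi)$. For large $N$ we obtain $\operatorname{var}\xi_0\le C/N$ and $\operatorname{var}(v^T\xi)\le C\nu^2$ for $v\in\mathcal C$, with absolute constants.

At the origin, the envelope term has zero gradient in $k$, and its derivative in $\theta$ is at least $-1/2$. So $(\theta_*,k_*)=0$ whenever $\xi_0\le\nu/2$ and $\max_v|v^T\xi|\le\eta/2$. For large $K$ this event has probability $1-o(1)$. By (13), $R_*=R(0)+o(\nu)$.

For the sample, let $\widehat\pi$ be the proportion of observations of the first kind. Define $\widehat g$ and $S$ from the vectors $x_m$ as before. The criterion minus its value at zero is

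$$\mathcal Q(\theta,k)=(\tfrac12+\nu-\widehat\pi)\theta+\tfrac12(1+\widehat\pi)\theta^2-\widehat g^Tk+\tfrac12k^T(S+I)k.$$

Now $\mathbf E|\widehat g|^2=\nu^2/2$, $\mathbf E|\widehat g|^4\le C\nu^4$ and $\mathbf E\widehat g^TS\widehat g\le\nu^2$.

Take $k=\alpha\widehat g$ with the least permitted $\theta$. Bounding $\|\widehat g\|_{\mathcal C}$ by $N^{-1}\sum|y_m|$ over observations of the second kind, we find $\mathbf E\theta\le3\alpha\nu/8$ and $\mathbf E\theta^2\le C\alpha^2\nu^2$. Hence

$$\mathbf E\min\mathcal Q\le-\alpha\nu^2/8+C\alpha^2\nu^2+o(\nu^2).$$

Since $\min\mathcal Q\le0$, we have $|(\widehat\theta,\widehat k)|\le2(|\widehat\pi-\tfrac12|+|\widehat g|)$. The right side has fourth moment at most $C\nu^4$. Also $\mathcal Q\ge-|\widehat\pi-\tfrac12|\theta-\widehat g^Tk$.

Fixing a small $\alpha$, we conclude that $\mathbf E\widehat g^T\widehat k\ge c_1\nu^2$ for an absolute $c_1>0$. Hölder's inequality and the two fourth-moment bounds give $\mathbf E\widehat\theta\ge\mathbf E|\widehat k|/8\ge c_2\nu$ for an absolute $c_2>0$. By (13), the expected risk is at most $R(0)-c_2\nu/2+C\nu^2$. This proves $3^o$. □

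**Remark 1.** Theorems 2 and 4 determine the order of all three errors when $M$ and $M_6$ are bounded and $n$ is comparable with $N$. For $n\ge N$ and $t=N/n$, the supremum of $\mathcal D$ over this class tends to zero if and only if $n=o(N\log N)$.

**Remark 2.** Under four moments alone, we have not determined where the worst error lies between $\omega$ and $\omega^{2/3}$. Nor do we claim that the dependence on $\gamma$ in Theorem 3 is optimal. The population in Theorem 4, $3^o$, does not have small $\gamma$.

### Special cases

**Example 1.** Let $\ell=(y-p)^2/2$, so that $2R$ is the quadratic risk and $\ell_c=\ell/(1+c)$. In the full system, $k_*$ solves a population least squares problem with weights $(1+x^THx/N)^{-1}$ and a normal linear term. With $\Sigma=\mathbf Exx^T$ and $s=(1+\chi)^{-1}$, the scalar system becomes

$$k_*=\arg\min_k\{sR(k)+r(k)-\xi^Tk\},\qquad\Xi=\frac{2s^2R_*}{N}\Sigma,\qquad\frac1s=1+\frac{\operatorname{tr}H\Sigma}{N},$$

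together with $\mathbf Ek_*\xi^T=H\Xi$.

These equations involve only $\mathbf Ezz^T$. They are therefore shared by the centered normal population with the same second moments, for which $\gamma\le2M/N$. Let $\widehat k^{\rm norm}$ be the estimator computed from that population. Two applications of Theorem 3 give

$$W_2^2(\widehat k,\widehat k^{\rm norm})\le Ct\sqrt{\gamma+\lambda/\log N}.$$

This holds for the elastic net, and for a ridge term combined with a nuclear norm, total variation, or any closed convex constraint containing the origin.

**Example 2.** In Example 1 let $r=|k|^2/(2t)$, and suppose that $\Xi$ is non-singular. The scalar system gives $H=t(I+ts\Sigma)^{-1}$ and

$$s=1-n/N+N^{-1}\operatorname{tr}(I+ts\Sigma)^{-1}.$$

This is the equation for the leading part of the function $s(t)$ in [1]. When $\gamma$ is not small, the full system replaces it by

$$H^{-1}=t^{-1}I+\mathbf E\frac{xx^T}{1+x^THx/N},$$

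an equation of the canonical type studied in [17]. For ridge regression, [1] obtains remainders polynomial in $\gamma+1/N$. By Theorem 4, such remainders cannot hold uniformly over strongly convex penalties.

**Example 3.** Let $y=\pm1$ and $\ell=\log(1+e^{-yp})$. Theorem 2 describes logistic regression with a strongly convex penalty for any joint law of labels and predictors with bounded $M$. Even in the scalar system, (4) retains the true distributions of the pairs $(k^Tx,y)$. Only the sampling fluctuation $\xi$ is replaced by a normal vector, which is why no normality of projections is needed.
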